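# Sharp Accuracy Bounds for the Semidefinite Relaxation of Multiset Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiset canonical correlation analysis chooses one linear feature in each of $m$ views so that the sum of pairwise correlations is largest. Rupnik, Skraba, Shawe-Taylor and Guettes proved that a semidefinite program (SDP) approximates a shifted version of this objective within a factor $2/\pi$. We bound the sum of correlations itself. For views of any dimensions, the SDP overestimates it by a factor of at most $\ln m-5\ln\ln m+O(1)$, and both coefficients are optimal. For one-dimensional views this determines the second-order term of the Grothendieck constant of the complete graph. We also replace $2/\pi$ by the best possible function of the SDP value per view, and show that beating this function is NP-hard.

## 1 Introduction

One object is often observed in several ways, for instance as a text in several languages. A basic task is to extract a signal that the observations share. Multiset canonical correlation analysis (MCCA) does this by maximizing a sum of correlations. The problem is NP-hard, so a computed solution is usually judged against an upper bound, and one needs to know how loose that bound can be.

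Rupnik, Skraba, Shawe-Taylor and Guettes [1] obtain such a bound from an SDP. Let $\phi^*$ be $m$ plus twice the optimal sum of correlations, and let $\psi^*$ be its relaxed value. Their main theorem states that $\frac2\pi\psi^*\le\phi^*\le\psi^*$. Since $\phi^*\ge m$ always holds, the lower bound is empty when $\psi^*\le\pi m/2$. This paper determines how the two values are related.

The contributions are the following.

- Our main result (Theorem 3.6) is that, for all large $m$ and views of any dimensions,
$$\phi^*-m\ \ge\ \frac{\psi^*-m}{\ln m-5\ln\ln m+C}.$$
The best earlier denominator we know of is $\ln m-\ln\ln m+O(1)$, proved for one-dimensional views by Wu and Yang [2]. Ours matches their lower bound up to $\ln\ln\ln m+O(1)$.
- For every $m$ we prove $\phi^*\ge mF(\psi^*/m)>\frac2\pi\psi^*$, with an explicit function $F$ (Theorem 4.1).
- The better of these two bounds on $\phi^*-m$ is optimal up to a factor $1+o(1)$ throughout the range $\psi^*=o(m^2)$ (Theorem 4.2).
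- Improving on $F$ is NP-hard (Theorem 4.4).

Section 2 reviews earlier work. Section 3 sets up the problem and proves the main result. Section 4 gives the bounds that depend on the SDP value, and Section 5 lists what remains open. Notation is collected in the Appendix.

## 2 Background

The sum of correlations is one of the multi-view criteria studied by Kettenring [3]. The $2/\pi$ bound in [1], and its refinement in terms of $m/\psi^*$, come from results of Nesterov [4]. For one-dimensional views the constant was raised to $2/\pi+\Omega(1/m)$ in [5] and to $2/\pi+\Omega(1/\sqrt m)$ in [6]; see also [7]. Briët, Regev and Saket [8] proved that any fixed improvement is NP-hard. These results concern the shifted objective.

For the unshifted objective, Nemirovski, Roos and Terlaky [9] give a gap of $O(\ln m)$. With one-dimensional views the worst gap $K_1(m)$ is the Grothendieck constant of the complete graph, which has order $\ln m$ [10, 11]. Wu and Yang [2, Theorem 5.1] recently proved
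$$\ln m-5\ln\ln m-\ln\ln\ln m-O(1)\le K_1(m)\le\ln m-\ln\ln m+O(1).$$
We show that the coefficient $5$ is the correct one, and that it remains correct for views of higher dimension.

Several of our tools have earlier sources. Random signs in an eigenbasis are used in [9], and the arcsine comparison is Nesterov's. Stopping the coordinates of a Brownian motion is the sticky rounding of [12]. Blocking a few directions of a walk comes from discrepancy theory [13]. Section 4 uses the truncated rounding of [14, 10] and the reduction of [8]. Our examples use a projection minus a multiple of the identity, a device of Davie and Reeds that Khot and O'Donnell [15] analyzed in Gaussian space. The lower bound on $K_1(m)$ belongs to [2]. We include a proof because we need it with a free parameter.

## 3 The sum of correlations and its relaxation

After whitening each view, an instance is a matrix $A\succeq0$ with $m\times m$ blocks and diagonal blocks $A^{(i,i)}=I_{n_i}$. The two problems of [1] are
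$$\phi^*=\max\{x^TAx:\ |x_i|=1\ \text{for all } i\},\tag{QCQP}$$
$$\psi^*=\max\{\operatorname{tr}(AX):\ X\succeq0,\ \operatorname{tr}X^{(i,i)}=1\ \text{for all } i\},\tag{SDP}$$
where $x_i\in\mathbb R^{n_i}$ is the $i$-th block of $x$. Put
$$B=A-I,\qquad \Phi=\phi^*-m,\qquad \Psi=\psi^*-m.$$
Then $\Phi$ and $\Psi$ are the optimal values with $B$ in place of $A$. The form $x^TBx$ is affine in each block, so $\Phi$ is also its maximum subject to $|x_i|\le1$ for all $i$. We call such vectors *admissible*. We assume $B\neq0$, so that $\Psi\ge\Phi>0$.

Let $K(m)$ be the supremum of $\Psi/\Phi$ over all instances with $m$ views, and $K_1(m)$ the supremum when all $n_i=1$. The ratio is invariant under positive scaling of $B$, and $I+\varepsilon B\succ0$ for small $\varepsilon$. These suprema therefore range over all nonzero symmetric $B$ with zero diagonal blocks.

Throughout, $c,C$ are positive absolute constants whose values may change, and $L=\ln m$. In Sections 3.1–3.3 we take $m$ larger than an absolute constant and scale $B$ so that $\Psi=1$.

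### 3.1 Dual solutions

Both (SDP) and its dual are strictly feasible. Let $VV^T$ be a primal optimum, where $V$ has $r$ columns and block rows $V_i$, so that $\|V_i\|_F=1$. Duality gives $\Lambda=\operatorname{diag}(\lambda_iI_{n_i})$ with
$$W:=\Lambda-B\succeq0,\qquad WV=0,\qquad \lambda_i\ge0,\qquad \sum_i\lambda_i=1.$$
After a rotation of $\mathbb R^r$, the matrix $S=V^T\Lambda V$ equals $\operatorname{diag}(s_1,\dots,s_r)$. Its trace is $1$. Put $\nu=\|S\|_F$.

For any $f=Vu+\xi$ we have
$$f^TBf=|f|_\Lambda^2-|\xi|_W^2\ \ge\ u^TSu-2\sqrt{u^TSu}\,|\xi|_\Lambda-|\xi|_W^2.\tag{1}$$
Since $W^{(i,i)}=\lambda_iI$, the triangle inequality also gives
$$\max\{|\xi|_\Lambda,|\xi|_W\}\le\sum_i\sqrt{\lambda_i}\,|\xi_i|.\tag{2}$$

Let $e_i\in\mathbb R^{n_i}$ be a top left singular vector of $V_i$, of unit length. Define the $m\times m$ matrices
$$\Lambda_0=\operatorname{diag}(\lambda_i),\qquad W_0=\big(e_i^TW^{(i,j)}e_j\big)_{i,j},\qquad R=(W_0-\pi\Lambda_0)_+,$$
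and put $\eta=\operatorname{tr}R$. Then $W_0\preceq\pi\Lambda_0+R$ and $0\le\eta\le\operatorname{tr}W_0=1$.

A large $\eta$ will make rounding more expensive. The first lemma shows that it also gives a direct gain.

**Lemma 3.1.** *Let $x$ be admissible and let $\delta=\sum_{i:|x_i|>1/2}\lambda_i$. Then*
$$\Phi\ge x^TBx+\frac{\eta-2\delta}{4\pi}.$$

**Proof.** Let $Q=\{i:|x_i|\le\frac12\}$, and let $W_Q,\Lambda_Q$ be the corresponding principal submatrices of $W_0,\Lambda_0$. Put $R'=(W_Q-\frac\pi2\Lambda_Q)_+$, and let $P$ be the orthogonal projection onto its range. Since $W_0\succeq0$,
$$W_0\preceq2(W_Q\oplus W_{Q^c})\preceq\pi\Lambda_0+2(R'\oplus W_{Q^c}).$$
Hence $\eta\le2\operatorname{tr}R'+2\delta$.

The matrix $I-P+\operatorname{diag}(P_{ii})$ is positive semidefinite with unit diagonal. Let $(\varepsilon_i)_{i\in Q}$ be the signs of a centered Gaussian vector with this covariance. Then $\mathbb E\varepsilon_i\varepsilon_j=-\frac2\pi\arcsin P_{ij}$ for $i\ne j$. Set $y_i=\varepsilon_ie_i$ on $Q$ and $y_i=0$ elsewhere.

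By the Schur product theorem, the entrywise arcsine satisfies $\arcsin[P]\succeq P$. Also $\arcsin P_{ii}\le\frac\pi2P_{ii}$. As $W_Q-\Lambda_Q$ has zero diagonal,
$$\mathbb E\,y^TBy=\tfrac2\pi\operatorname{tr}\big((W_Q-\Lambda_Q)\arcsin[P]\big)\ge\tfrac2\pi\operatorname{tr}\big((W_Q-\tfrac\pi2\Lambda_Q)P\big)=\tfrac2\pi\operatorname{tr}R'.$$
Both vectors $x\pm y/2$ are admissible. Averaging their values gives $\Phi\ge x^TBx+\frac14\mathbb E\,y^TBy$, and the claim follows. ∎

### 3.2 Rounding by a constrained walk

Set
$$h=1+L^2\eta,\qquad T^2=L-5\ln L+\ln h,\qquad p=C_0\frac{e^{-T^2/2}}T,\qquad \theta=\frac{256\,ph}{L^2T^4},$$
where $C_0$ is the absolute constant of Lemma 3.3 below. For large $m$,
$$L/2\le T^2\le L,\qquad mhe^{-T^2}=L^5,\qquad p\le m^{-1/3}.\tag{3}$$

Write $\|V_i\|_2^2=1-\gamma_i$, and let $v_i$ be the unit vector $V_i^Te_i/\sqrt{1-\gamma_i}$. We call view $i$ *thin* if $\gamma_i\le1/T$. One-dimensional views are always thin.

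For a set $J$ of thin views we define the following objects.

- $D_J:\mathbb R^r\to\mathbb R^m$ is given by $(D_Jz)_i=e_i^TV_iz$ for $i\in J$, and $(D_Jz)_i=0$ otherwise.
- $R_J$ is $R$ with the rows and columns outside $J$ set to zero.
- $d(J)$ is the number of eigenvalues of $R_J$ larger than $\theta$.
- $\Pi_J$ is the orthogonal projection onto the space of those $z$ for which $D_Jz$ is orthogonal to the eigenvectors of these $d(J)$ eigenvalues.

The rows of $D_J$ have length at most one, so
$$\operatorname{rank}(I-\Pi_J)\le d(J)\le\frac1\theta\sum_{i\in J}R_{ii},\qquad \operatorname{tr}(\Pi_JD_J^TRD_J\Pi_J)\le\theta|J|.\tag{4}$$

**The walk.** Time $\tau$ runs over $[\frac12,1]$. The starting point $u_{1/2}\in\mathbb R^r$ has independent symmetric coordinates
$$u_{1/2}(a)=\pm\sqrt{(1+s_a/\nu)/2},\qquad a=1,\dots,r.$$
Let $J_\tau$ be the set of thin views $i$ for which $|\langle v_i,u_{\tau'}\rangle|\ge T$ at some time $\tau'\le\tau$. With an independent standard Brownian motion $\beta_\tau$ in $\mathbb R^r$, put
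$$du_\tau=\Pi_{J_\tau}\,d\beta_\tau,\qquad u=u_1,\qquad w=-\int_{1/2}^1D_{J_\tau}\,du_\tau\in\mathbb R^m.$$
The set $J_\tau$ changes at most $m$ times, so the process is defined piece by piece between stopping times.

For a thin view, $e_i^TV_iu+w_i$ is the value of $e_i^TV_iu_\tau$ when $i$ enters $J_\tau$, or at time $1$ if it never enters. Thus $w$ is the correction that stops large coordinates. The projections keep this correction cheap in (1), but they remove some variance from $u$. The enlarged starting point will restore that variance, and it changes the tail bounds by only a constant factor.

**Lemma 3.2.** *For all $y\in\mathbb R^r$,*
$$\mathbb Ee^{\langle y,u_{1/2}\rangle}\le Ce^{|y|^2/4}.\tag{5}$$
*Every matrix $Y$ with $r$ columns and $\|Y\|_F\le1$ satisfies $\mathbb Ee^{|Yu|^2/4}\le C$. If in addition $\|Y\|_2^2\le1-1/T$, then*
$$\mathbb E(|Yu|-T)_+\le CT^2e^{-T^2/2-T/2}.\tag{6}$$

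**Proof.** We first show that for $0\le\zeta\le1$ and real $z$,
$$\ln\cosh z\le\frac{z^2}{2(1+\zeta)}+C\zeta^2.$$
If $|z|\ge4$, then $\ln\cosh z\le|z|\le z^2/4$. If $|z|\le4$, then $\ln\cosh z\le z^2/2-cz^4$, and it remains to use $\frac1{1+\zeta}\ge1-\zeta$ and $\zeta z^2/2-cz^4\le\zeta^2/(16c)$.

Apply this to coordinate $a$ with $\zeta=s_a/\nu$. Since $\sum_a(s_a/\nu)^2=1$, we get (5).

The martingale $\langle y,u_\tau-u_{1/2}\rangle$ has total quadratic variation at most $|y|^2/2$. Hence $\mathbb Ee^{\langle y,u\rangle}\le Ce^{|y|^2/2}$. Suppose $\|Y\|_2^2\le\mu$ and $0<a<1/\mu$. Substitute $y=\sqrt a\,Y^Tg$ and average over an independent standard Gaussian vector $g$. This gives
$$\mathbb Ee^{a|Yu|^2/2}\le C\det(I-aYY^T)^{-1/2}\le C(1-a\mu)^{-1/(2\mu)}.$$
The last step uses $\operatorname{tr}YY^T\le1$ and the convexity of $z\mapsto-\ln(1-az)$.

The choice $\mu=1$, $a=\frac12$ proves the second claim. For $\mu=1-1/T$ and $a=1+1/T$, the right side is at most $CT^2$. Then (6) follows from $(z-T)_+\le e^{a(z^2-T^2)/2}$. ∎

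**Lemma 3.3.** *There is an absolute constant $C_0$, independent of the value of $\theta$, such that for all $i$ and $\tau$,*
$$\Pr(i\in J_\tau)\le p\,e^{-T^2(1-\tau)/4}.$$

**Proof.** For a standard normal $Z$, all real $z$ and all $a>0$,
$$\Pr(Z\ge z)\le\frac2a\,e^{a^2/2-az}.\tag{7}$$
For $z\ge a/2$ this follows from $\Pr(Z\ge z)\le e^{-z^2/2}/z$. For $0\le z\le a/2$, use $\Pr(Z\ge z)\le e^{-z^2/2}\le e^{a^2/2-az}e^{-a^2/8}$ and $ae^{-a^2/8}\le2$. For $z<0$ the right side exceeds $1$.

Put $\tau'=(1+\tau)/2\ge\tau$ and $y=\langle v_i,u_{1/2}\rangle$. Up to time $\tau'$, the continuous martingale $\langle v_i,u_\cdot\rangle$ has quadratic variation at most $\tau/2$. By time change and reflection, the conditional probability that it is at least $T$ at some time up to $\tau'$ is at most
$$2\Pr\Big(Z\ge\frac{T-y}{\sqrt{\tau/2}}\Big)\le\frac8T\exp\Big(\frac{T^2\tau}4-T^2+Ty\Big).$$
Here we used (7) with $a=T\sqrt{\tau/2}\ge T/2$. By (5), the expectation of the right side is at most $\frac CTe^{-T^2/2}e^{-T^2(1-\tau)/4}$. The level $-T$ is symmetric. ∎

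**Lemma 3.4.** *We have*
$$\mathbb E\,u^TSu\ge1,\qquad \mathbb Ew_i^2\le\frac{4p}{T^2}\ \text{ for all } i,\qquad \mathbb E\,w^TW_0w\le\frac C{T^2}.$$

**Proof.** By (4), Lemma 3.3 and $\eta\le h/L^2$,
$$\mathbb E\,d(J_\tau)\le\frac{\eta p}\theta e^{-T^2(1-\tau)/4}\le\frac{T^4}{256}e^{-T^2(1-\tau)/4}.$$
Cauchy–Schwarz gives $\operatorname{tr}(S(I-\Pi_J))\le\nu\sqrt{d(J)}$. Every outcome satisfies $u_{1/2}^TSu_{1/2}=(1+\nu)/2$. So the Itô isometry and Jensen's inequality give
$$\mathbb E\,u^TSu=\frac{1+\nu}2+\mathbb E\int_{1/2}^1\operatorname{tr}(S\Pi_{J_\tau})\,d\tau\ \ge\ 1+\frac\nu2-\nu\int_{1/2}^1\frac{T^2}{16}e^{-T^2(1-\tau)/8}\,d\tau\ \ge\ 1.$$
The isometry also gives $\mathbb Ew_i^2\le\int_{1/2}^1\Pr(i\in J_\tau)\,d\tau\le4p/T^2$. Finally, by (4) and (3),
$$\mathbb E\,w^TRw\le\theta\int_{1/2}^1\mathbb E|J_\tau|\,d\tau\le\frac{4\theta mp}{T^2}=\frac{1024\,C_0^2\,mhe^{-T^2}}{L^2T^8}\le\frac C{T^2}.$$
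The last claim now follows from $W_0\preceq\pi\Lambda_0+R$. ∎

**Proposition 3.5.** *There is an admissible $x$ with*
$$x^TBx\ge\frac1{T^2+C}\qquad\text{and}\qquad\sum_{i:|x_i|>1/2}\lambda_i\le T^{-4}.$$

**Proof.** We obtain $f_i$ by truncating $V_iu+w_ie_i$, and write $f_i=V_iu+w_ie_i+\rho_i$.

If $i$ is not thin, then $w_i=0$. We project $V_iu$ onto the ball of radius $T$. Inequality (6) with $Y=V_i$ bounds $\mathbb E|\rho_i|$.

If $i$ is thin, we treat two orthogonal components separately.

- The component along $e_i$ is truncated at absolute value $T\sqrt{1-\gamma_i}$. Because it was stopped, it changes only if $y=\langle v_i,u_{1/2}\rangle$ has $|y|>T$. By (5), the expected change is at most $\mathbb Ee^{2T(|y|-T)}\le Ce^{-T^2}$.
- The other component is $Y_iu$, where $Y_i=(I-e_ie_i^T)V_i$ and $\|Y_i\|_F^2=\gamma_i$. We project it onto the ball of radius $\kappa_iT$, where $\kappa_i^2=\gamma_i/(1-1/T)\le1$. If $\gamma_i>0$, then (6) with $Y=Y_i/\kappa_i$ bounds the expected change. If $\gamma_i=0$, the component vanishes.

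For a thin view, $(1-\gamma_i+\kappa_i^2)T^2=T^2+\gamma_iT^2/(T-1)\le T^2+2$. So for every view,
$$|f_i|^2\le T^2+2,\qquad |f_i|\le|V_iu|+|w_i|,\qquad \mathbb E|\rho_i|\le CT^2e^{-T^2/2-T/2}.$$

Put $\ell=\sum_i\sqrt{\lambda_i}|\rho_i|$. Since $\sum_i\sqrt{\lambda_i}\le\sqrt m$, (3) gives $\mathbb E\ell\le CL^{7/2}e^{-T/2}\le T^{-6}$. Lemmas 3.2 and 3.4 give
$$\Pr(|f_i|>T/2)\le Ce^{-T^2/64}+64p/T^4\le T^{-8}.$$
Let $G$ be the event that $\ell\le T^{-2}$ and $\sum_{i:|f_i|>T/2}\lambda_i\le T^{-4}$. By Markov's inequality, $\Pr(G^c)\le2T^{-4}$.

Lemma 3.2 with $Y=S^{1/2}$ gives $\mathbb E(u^TSu)^2\le C$. By Cauchy–Schwarz and Lemma 3.4,
$$\mathbb E[\mathbf 1_G\,u^TSu]\ge1-C/T^2.$$
On $G$, inequality (2) shows that $\xi=f-Vu$ satisfies
$$|\xi|_\Lambda\le|w|_{\Lambda_0}+T^{-2},\qquad |\xi|_W^2\le2w^TW_0w+2T^{-4}.$$
Insert these bounds in (1). Using Lemma 3.4, and Cauchy–Schwarz for the middle term, we obtain $\mathbb E[\mathbf 1_G\,f^TBf]\ge1-C/T^2>0$. Some outcome in $G$ therefore has $f^TBf\ge1-C/T^2$. Take $x=f/\sqrt{T^2+2}$. ∎

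### 3.3 Global analysis

The loss in Proposition 3.5 is logarithmic in $h$, while the gain in Lemma 3.1 is linear in $h$. Combining them removes $h$ from the bound.

**Theorem 3.6.** *There are absolute constants $C$ and $m_0$ such that every instance with $m\ge m_0$ views, of any dimensions, satisfies*
$$\frac{\psi^*-m}{\ln m-5\ln\ln m+C}\ \le\ \phi^*-m\ \le\ \psi^*-m.$$

**Proof.** The right inequality holds because (SDP) is a relaxation. For the left one, normalize $\Psi=1$ and put $L_0=L-5\ln L$. Apply Lemma 3.1 to the vector of Proposition 3.5:
$$\Phi\ge\frac1{L_0+\ln h+C}+\frac{h-1}{4\pi L^2}-\frac1{2\pi T^4}.$$
For $z\ge0$ we have $1/(L_0+z)\ge1/L_0-z/L_0^2\ge1/L_0-2z/L^2$. Hence
$$\Phi\ge\frac1{L_0}+\frac1{L^2}\Big(\frac h{4\pi}-2\ln h-C\Big).$$
The expression in parentheses is bounded below on $h\ge1$. Thus $\Phi\ge1/L_0-C/L^2$, which gives $1/\Phi\le L_0+C$. ∎

### 3.4 Instances with a large gap

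We will use the Huber function
$$H(z)=z^2-(|z|-1)_+^2=\max_{|y|\le1}(2zy-y^2).$$
It is even, convex and $2$-Lipschitz, and $s\mapsto H(\sqrt s)$ is concave. For a subspace $U\subseteq\mathbb R^n$ and $t>1$, put
$$\Gamma_t(U)=\max_{z\in U}\frac1n\sum_{a=1}^n\Big(H(z_a)-\frac{z_a^2}t\Big).$$
We call $U$ *spherical* if it contains the columns of some matrix whose rows are unit vectors.

**Lemma 3.7.** *Let $k=\lfloor m/(n\lceil t\rceil)\rfloor\ge1$ and $m'=kn\lceil t\rceil$. There is an instance with $m$ one-dimensional views such that*

1. *$\Phi\le m'(\Gamma_t(U)+1/k)$;*
2. *$\Psi\ge m'(t-1)$ if $U$ is spherical;*
3. *$\Phi\ge m'(t-1)$ if $U$ contains a vector of signs.*

**Proof.** Repeat each coordinate $\lceil t\rceil$ times. This leaves $\Gamma_t$ unchanged, and the orthogonal projection $P$ onto the new subspace has $P_{aa}\le1/t$. The matrix
$$A_0=I+(tP-I)\otimes\tfrac1k\mathbf 1_k\mathbf 1_k^T$$
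has eigenvalues in $\{0,1,t\}$ and diagonal entries in $[1-1/k,1]$. Form $A$ by raising these entries to $1$ and appending an identity matrix of order $m-m'$.

Let $x$ be a vector of signs, let $y$ list its averages over the groups of size $k$, and put $z=tPy$. Then
$$x^TBx\le k\big(t|Py|^2-|y|^2\big)+\frac{m'}k=k\sum_a\Big(2z_ay_a-y_a^2-\frac{z_a^2}t\Big)+\frac{m'}k.$$
This proves the first claim. Every vector of $U$, with its coordinates repeated, lies in the $t$-eigenspace of $A_0$. This proves the other two. ∎

**Proposition 3.8.** *Let $T$ be any sufficiently large number with $T^2\le L-5\ln L-\ln\ln L$. Some instance with $m$ one-dimensional views has*
$$\Psi/\Phi\ge T^2-C\qquad\text{and}\qquad\Psi\ge c\,m\,e^{-T^2/2}/T.$$

**Proof.** Put $q=e^{-T^2/2}/T$, $d=\lceil T^4\rceil$ and $n=\lceil C_1d\ln T/q\rceil$, with $C_1$ a large constant. Choose $v_1,\dots,v_n$ independently and uniformly on $S^{d-1}$.

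For a unit vector $u$, the variable $Y_a(u)=\sqrt d\langle v_a,u\rangle$ has density $c_d(1-y^2/d)^{(d-3)/2}$, where $c_d\to(2\pi)^{-1/2}$. On $[T,T+1/T]$ this is at least $ce^{-T^2/2}$. So $\Pr(|Y_a(u)|\ge T)\ge2\delta$, where $\delta=cq$.

By Chernoff's bound, with probability at least $1-e^{-\delta n/4}$, at least $\delta n$ indices have $|Y_a(u)|\ge T$. For large $C_1$, this holds with probability $1-o(1)$ at all points of a $T^{-3}$-net of size at most $(3T^3)^d$. Then every unit $u$ has at least $\delta n$ indices with $|Y_a(u)|\ge T-2/T$.

Also $\mathbb E\|\frac dn\sum_av_av_a^T-I\|_F^2\le d^2/n=o(T^{-4})$. So we may further assume that $\frac1n\sum_aY_a(u)^2\le1+T^{-2}$ for all unit $u$.

The subspace $U=\{(\langle v_a,u\rangle)_a:u\in\mathbb R^d\}$ is spherical. If $z\in U$ has mean square $\sigma^2$, then at least $\delta n$ of its entries have modulus at least $b\sigma$, where $b=T-3/T$. For $t=1/(1-\delta)$ this gives
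$$\Gamma_t(U)\le\delta\max_{\sigma\ge0}\big(\sigma^2-(b\sigma-1)_+^2\big)=\frac\delta{b^2-1}\le\frac\delta{T^2-7}.$$
Apply Lemma 3.7, noting that $\lceil t\rceil=2$ and $t-1\ge\delta$. The hypothesis on $T$ gives
$$\frac{\delta m}n\ge\frac{c\,me^{-T^2}}{T^6\ln T}\ge cT^4,$$
so $\delta k\ge cT^4$. Hence $\Phi/\Psi\le1/(T^2-7)+C/T^4$ and $\Psi\ge\delta m/2$. ∎

The largest allowed $T$ recovers the lower bound of [2]. Together with Theorem 3.6 it gives the second-order term.

**Corollary 3.9.** *For all large $m$,*
$$\ln m-5\ln\ln m-\ln\ln\ln m-C\le K_1(m)\le K(m)\le\ln m-5\ln\ln m+C.$$
*In particular, both constants equal $\ln m-(5+o(1))\ln\ln m$.*

## 4 Output-sensitive extensions

We now use the condition $A\succeq0$ to obtain a bound in terms of $t=\psi^*/m$. We then show that neither the relaxation nor, unless P = NP, any efficient algorithm does better.

### 4.1 The exact accuracy curve

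For $t>1$, define $z_t$ by $\Pr(|Z|\le z_t)=1/t$, and put
$$F(t)=\frac1t+\sqrt{\frac2\pi}\,\frac{e^{-z_t^2/2}}{z_t},\qquad \alpha(t)=\frac{F(t)-1}{t-1}.$$
Gaussian integration by parts gives $\frac d{d\sigma}\mathbb EH(\sigma Z)=2\sigma\Pr(|Z|\le1/\sigma)$. So $\mathbb EH(\sigma Z)-\sigma^2/t$ is largest at $\sigma=1/z_t$. Evaluating it there gives
$$\max_{\sigma\ge0}\Big(\mathbb EH(\sigma Z)-\frac{\sigma^2}t\Big)=\frac{\mathbb E(|Z|-z_t)_+}{z_t}=F(t)-1.\tag{8}$$
We have $2|z|-1\le H(z)\le2|z|$, and the first inequality is strict on $(-1,1)$. Hence $2t/\pi<F(t)\le2t/\pi+1$.

Thus $\alpha$ is positive and continuous, and tends to $2/\pi$ as $t\to\infty$. As $t\downarrow1$, the Gaussian tail asymptotics in (8) give
$$\alpha(t)\sim z_t^{-2}\sim\frac1{2\ln(1/(t-1))}.\tag{9}$$

**Theorem 4.1.** *Every instance with $t=\psi^*/m>1$ satisfies $\phi^*\ge mF(t)>\frac2\pi\psi^*$. The first inequality is equivalent to $\Phi\ge\alpha(t)\Psi$.*

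**Proof.** Let $VV^T$ be optimal for (SDP). Put $z=(\sigma/t)Vg$, where $g$ is a standard Gaussian vector and $\sigma=1/z_t$. Let $x_i$ be the projection of $(Az)_i$ onto the unit ball. From $(x-z)^TA(x-z)\ge0$ we get
$$x^TBx\ge2x^TAz-|x|^2-z^TAz=\sum_iH(|(Az)_i|)-z^TAz.$$
Here $\mathbb E\,z^TAz=m\sigma^2/t$.

Put $a_i=\|(AV)_i\|_F$. Cauchy–Schwarz gives $\sum_ia_i\ge\operatorname{tr}(V^TAV)=tm$. The variable $|(AV)_ig|^2$ is $a_i^2$ times a convex combination of squared standard normals. By concavity of $H(\sqrt s)$,
$$\mathbb EH(|(Az)_i|)\ge\mathbb EH(\sigma a_iZ/t).$$
The right side is convex and nondecreasing in $a_i$, so its sum over $i$ is at least $m\,\mathbb EH(\sigma Z)$. By (8), $\Phi\ge\mathbb E\,x^TBx\ge m(F(t)-1)$. ∎

**Remark.** The refined bound in [1] is $\phi^*\ge\frac2\pi\big(b\arcsin b+\sqrt{1-b^2}\big)\psi^*$ with $b=1/t$. As $t\downarrow1$ it bounds $\Phi/\Psi$ below by a quantity of order $\sqrt{t-1}$, whereas (9) decays only logarithmically.

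**Theorem 4.2.** *Let $t_m>1$ and $t_m=o(m)$. The infimum of $\Phi/\Psi$ over instances with $m$ views and $\psi^*=t_mm$ is*
$$(1+o(1))\max\Big\{\alpha(t_m),\frac1{\ln m}\Big\}.$$

**Proof.** The lower bound is given by Theorems 3.6 and 4.1. For the upper bound it suffices to find instances with $\psi^*\ge t_mm$, since scaling $B$ down preserves both the ratio and $A\succeq0$. By passing to subsequences, we may assume that $t_m\to1$ or that $t_m$ is bounded away from $1$. Fix a small $\varepsilon>0$.

In the first case, apply Proposition 3.8 with $T^2=(1-\varepsilon)\min\{L,\,2\ln(1/(t_m-1))\}$. For large $m$ it gives $\Psi\ge(t_m-1)m$ and $\Phi/\Psi\le(1+o(1))/T^2$. Now use (9) and let $\varepsilon\to0$.

For the second case, call a subspace $U\subseteq\mathbb R^n$ *$\varepsilon$-Gaussian* if every $z\in U$ with mean square $\sigma^2$ satisfies
$$\frac1n\sum_aH(z_a)\le\mathbb EH(\sigma Z)+\varepsilon\sigma.$$
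Since $H(z)\le2|z|$, only $\sigma\le2t$ matters in the definition of $\Gamma_t$. So by (8), such a subspace has
$$\Gamma_t(U)\le F(t)-1+2\varepsilon t.\tag{10}$$

A spherical $\varepsilon$-Gaussian subspace exists. To see this, let $v=g/|g|$ be uniform on $S^{d-1}$. For unit $u$, the variables $\sqrt d\langle v,u\rangle$ and $\langle g,u\rangle$ are within $C/\sqrt d$ in $L_1$. Fix a large $d$. The functions
$$v\mapsto H(\sigma\sqrt d\langle v,u\rangle)/\sigma\qquad\text{and}\qquad v\mapsto d\langle v,u\rangle^2$$
are Lipschitz, uniformly in $\sigma>0$ and unit $u$. Hence averages over a sufficiently equidistributed set $v_1,\dots,v_n$ approximate all their integrals uniformly. The subspace $U=\{(\langle v_a,u\rangle)_a:u\in\mathbb R^d\}$ then has the required property.

Apply Lemma 3.7 to this $U$ with $t=1+(1+\varepsilon)(t_m-1)$. Since $t_m=o(m)$, we have $k\to\infty$ and $m'/m\to1$. For large $m$, therefore, $\Psi\ge(t_m-1)m$ and
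$$\frac\Phi\Psi\le\alpha(t)+\frac{2\varepsilon t+1/k}{t-1}.$$
Let $\varepsilon\to0$, using that $\alpha$ is continuous and has a positive limit at infinity. ∎

### 4.2 NP-hardness

We use the following form of Smooth Label Cover, due to Guruswami, Raghavendra, Saket and Wu.

**Theorem 4.3** ([8, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are integers $n_0,k_0$, and an integer $\Delta$ depending only on $\zeta$, for which the following problem is NP-hard. The input is a regular graph with a map $\pi_{ev}:[n_0]\to[k_0]$ for each edge $e$ and each endpoint $v$ of $e$. A labeling of the vertices by $[n_0]$ satisfies an edge if the labels of its endpoints have the same image. One must distinguish inputs where some labeling satisfies all edges from inputs where every labeling satisfies less than a fraction $\zeta$. The inputs have these properties:*

- *every fibre of every $\pi_{ev}$ has at most $\Delta$ elements;*
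- *two distinct labels at $v$ have the same image for at most a fraction $\gamma$ of the edges at $v$;*
- *every vertex set of density $\delta$ spans at least a fraction $\delta^2/2$ of the edges.*

**Theorem 4.4.** *For every rational $t>1$ and every $\varepsilon'>0$, it is NP-hard to distinguish $\phi^*\ge tm$ from $\phi^*\le(F(t)+\varepsilon')m$, even for one-dimensional views.*

**Proof.** Fix a small $\varepsilon$ and take $\zeta=\varepsilon^{12}/64$. As in [8], consider families $(b_v)$ of vectors in $\mathbb R^{n_0}$ such that
$$\sum_{i\in\pi_{ev}^{-1}(j)}b_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}b_w(i)\qquad\text{for all edges } e=vw \text{ and all } j.$$
Let $U$ be the space of the corresponding vectors $z(v,\omega)=\langle b_v,\omega\rangle$, with $\omega\in\{\pm1\}^{n_0}$. Apply Lemma 3.7 with $k=\lceil1/\varepsilon\rceil$ and $m=m'$. The resulting matrix is rational and computable in polynomial time.

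A labeling that satisfies all edges gives a family of standard basis vectors, and hence a vector of signs in $U$. Then $\phi^*\ge tm$.

Suppose instead that every labeling satisfies less than a fraction $\zeta$ of the edges. Take a family for which $|b_v|^2$ has average $1$. We claim that
$$Q=\{v:\|b_v\|_\infty\ge\varepsilon,\ |b_v|\le1/\varepsilon\}$$
has density less than $\varepsilon^2$. The argument is the decoding of [8].

Assume the claim fails. Each $v\in Q$ has at most $16\Delta^2/\varepsilon^4$ coordinates of modulus at least $\varepsilon/(4\Delta)$. Choose $\gamma$ small in terms of $\varepsilon$ and $\Delta$. Then at least a fraction $\varepsilon^4/4$ of the edges lie inside $Q$ and have both maps injective on these coordinates.

On such an edge, the fibre containing the largest coordinate at one end has a sum of modulus at least $3\varepsilon/4$. The matching fibre at the other end therefore contains a coordinate of modulus at least $\varepsilon/2$. Label each $v\in Q$ by a uniformly random coordinate of modulus at least $\varepsilon/2$. There are at most $4/\varepsilon^4$ choices, so the expected fraction of satisfied edges is at least $\zeta$. This contradiction proves the claim.

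Consequently the vertices with $\|b_v\|_\infty\ge\varepsilon$ have density at most $2\varepsilon^2$. For $1$-Lipschitz $f$, the Berry–Esseen theorem in $L_1$ [16] gives
$$\big|\mathbb E_\omega f(\langle b_v,\omega\rangle)-\mathbb Ef(|b_v|Z)\big|\le C\|b_v\|_\infty.$$
By Cauchy–Schwarz, the exceptional vertices contribute at most $\sqrt2\,\varepsilon$ to the average of $\|b_v\|_\infty$. So the right side has average at most $C\varepsilon$.

Take $f(z)=H(\sigma z)/(2\sigma)$. By concavity of $H(\sqrt s)$, the average of $\mathbb EH(\sigma|b_v|Z)$ is at most $\mathbb EH(\sigma Z)$. Thus $U$ is $C\varepsilon$-Gaussian. Lemma 3.7 and (10) now give $\phi^*\le(F(t)+C\varepsilon t)m$, and it remains to choose $\varepsilon\le\varepsilon'/(Ct)$. ∎

## 5 Discussion

The worst gap between the sum of correlations and its relaxation is $\ln m-(5+o(1))\ln\ln m$, whatever the dimensions of the views. For a fixed SDP value per view, the function $F$ is the limit both for the relaxation and, unless P = NP, for polynomial-time algorithms.

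Two questions remain. First, the bounds in Corollary 3.9 differ by $\ln\ln\ln m+O(1)$. This term enters through the union bound over a net, and we do not know whether it is necessary. Second, Theorem 4.2 does not cover $\psi^*$ of order $m^2$, where Theorem 4.1 holds but need not be sharp. We have also not estimated the constants in Theorem 3.6, so for a small number of views Theorem 4.1 is the bound to use.

## Appendix: Notation

- $|x|$ is the Euclidean norm, and $|x|_M=\sqrt{x^TMx}$ for $M\succeq0$.
- $\|M\|_2$ and $\|M\|_F$ are the operator and Frobenius norms.
- $M^{(i,j)}$ is a block of $M$. A single subscript on a block vector or block matrix selects a block row.
- $z_+=\max\{z,0\}$. For symmetric $M$, the matrix $M_+$ is obtained by setting its negative eigenvalues to zero. If $M\preceq N$ and $N\succeq0$, then $\operatorname{tr}M_+\le\operatorname{tr}N$.
- $\mathbf 1_k$ is the all-ones vector in $\mathbb R^k$, and $\mathbf 1_G$ is the indicator of the event $G$.
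- $Z$ is a standard normal variable, and $[n]=\{1,\dots,n\}$.
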